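# A SHORT PROOF OF THE APPROXIMATE MAX-FLOW MIN-MULTICUT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an undirected graph with nonnegative edge capacities and $k$ source–sink pairs, Garg, Vazirani, and Yannakakis showed that the minimum multicut is within a factor $O(\log k)$ of the maximum multicommodity flow. We give a short proof of their theorem in the form

$$\text{max flow}\ \le\ \text{min multicut}\ \le\ 2H_k\cdot\text{max flow},\qquad H_k=1+\tfrac12+\cdots+\tfrac1k .$$

After LP duality, the proof consists of two averaging steps: one orders the sources and the other selects a radius. It uses neither region growing nor a random partition. For rational capacities it yields a deterministic polynomial-time algorithm. The same two lemmas give the factor $2H_k$ for flows with specified demands.

**Key words.** multicommodity flow, minimum multicut, sparsest cut, LP rounding

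**AMS subject classifications.** 68W25, 90B10

## 1. Introduction.

With a single commodity, the maximum flow in a network equals the capacity of a minimum cut [FF]. With $k$ commodities, each having its own source and sink, the natural obstacle to flow is a *multicut*, a set of edges that meets every path from a source to its sink. The maximum total flow $F$ may now be smaller than the capacity $M$ of a minimum multicut. Garg, Vazirani, and Yannakakis [GVY] proved that in undirected graphs

$$F\le M\le 4\ln(k+1)\cdot F.$$

They gave a deterministic polynomial-time algorithm that finds a multicut within this bound, and they showed that the logarithm is necessary.

Their proof refines the region-growing method of Leighton and Rao [LR]. A source is given an initial weight, and a ball around it is enlarged until its boundary is cheap relative to its weight. An estimate of exponential growth bounds the radius. The ball is then deleted, and the process continues in the remaining graph.

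The simplest later proof known to us uses the random partition of Călinescu, Karloff, and Rabani [CKR]; see [FRT] for its analysis and [Ch] for an exposition for multicut. Balls of a common random radius are carved out in a random order. For each edge, one sorts the sources by their distance from that edge. The $j$th nearest source can cut the edge only if the radius falls in a short interval and that source precedes the $j-1$ nearer ones. These two events are independent, which leads to expected capacity at most $2H_kF$. A deterministic algorithm requires a further derandomization step. Other random partitions use exponentially distributed radii or shifts [Ba], [MPX].

We prove, for undirected graphs with arbitrary nonnegative capacities, that

$$F\le M\le 2H_k\cdot F,$$

by writing down the multicut in one formula. Since $2H_k<4\ln(k+1)$ for all $k\ge1$, this contains the inequality of [GVY]. For rational capacities, the formula can be evaluated deterministically in polynomial time. The logarithm comes from a single observation: *among $j$ sources, some source has a Voronoi cell holding at most a $1/j$ fraction of the LP weight.* We put that source last and repeat.

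The closest earlier argument is that of [CKR], from which we take the common radius and the priority of earlier sources over later ones. The constant $2H_k$ is not new. What we contribute, and have not found in the literature, is the greedy ordering and the direct definition of the cut from it. One pigeonhole step then replaces the random permutation, the separate sorting for each edge, the probability estimate, and the derandomization. No vertex is ever deleted or assigned to a cluster.

The ordering has relatives elsewhere. It can be viewed as a deterministic form of backwards analysis [Se], applied to the distance records that make up Cohen's least-element lists [Co]. Greedy deletion of centers also produces a harmonic sum for the $k$-median problem [CKY]. The deterministic decompositions in [FRT] and in the recent work of Anand [An] choose centers greedily as well, but they work forwards, carving heavy balls out of a shrinking graph.

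The argument also covers flows with specified demands. For integral demands of total $D$, [GVY] bounded the gap between throughput and sparsest cut by $O(\log k\log D)$, and treated product demands by a separate argument. The optimal bound $O(\log k)$ was obtained in [LLR] and [AR] through Bourgain's embedding. As in [FRT], a single ordering serves all radii at once. This lets us deduce the bound $2H_k$ in a few more lines, with product demands as a special case.

## 2. The LP formulation.

Let $G=(V,E)$ be an undirected graph on $n$ vertices with capacities $c_e\ge0$. Commodity $i$, for $1\le i\le k$, has a source $s_i$ and a sink $t_i\ne s_i$. Different commodities may share vertices, and $q\le k$ denotes the number of distinct sources. For $A\subseteq E$ put $c(A)=\sum_{e\in A}c_e$. For $S\subseteq V$, let $\nabla(S)$ be the set of edges between $S$ and $V\setminus S$. We may assume that $G$ is connected, since adding edges of capacity zero changes no optimal flow or cut value.

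Let $\mathcal P$ be the set of simple paths that join a source to its sink. A flow assigns values $x_P\ge0$ to the paths $P\in\mathcal P$ so that $\sum_{P\ni e}x_P\le c_e$ for every edge $e$. The maximum of $\sum_Px_P$ is $F$. A multicut $C$ meets every path in $\mathcal P$, so

$$\sum_P x_P\le\sum_{e\in C}\sum_{P\ni e}x_P\le c(C).$$

Hence $F\le M$.

We use two standard facts [Sc]. A feasible and bounded linear program and its dual both attain their optima, and the two values are equal. A linear program with rational data can be solved in deterministic polynomial time.

The dual of the flow program asks for edge lengths $d_e\ge0$ that give every path in $\mathcal P$ length at least 1 and minimize $\sum_e c_ed_e$. Writing $\operatorname{dist}$ for shortest-path distance under $d$, an optimal dual solution therefore satisfies

$$\sum_{e\in E}c_ed_e=F,\qquad \operatorname{dist}(s_i,t_i)\ge1\quad(1\le i\le k).\tag{1}$$

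The dual has an equivalent form of polynomial size. Introduce variables $p^i_v$, and require $|p^i_u-p^i_v|\le d_{uv}$ for every edge $uv$ and every $i$. The largest value of $p^i_{t_i}-p^i_{s_i}$ that these constraints allow is $\operatorname{dist}(s_i,t_i)$. The path constraints can thus be replaced by $p^i_{t_i}-p^i_{s_i}\ge1$.

## 3. Overview of the proof.

Give edge $e$ the weight $c_ed_e$, so that the total weight is $F$. Draw a ball of radius $r<\frac12$ around every source. The boundaries of these balls form a multicut, but each boundary may cost as much as $2F$ on average over $r$.

Most of these edges are not needed. Once the sources are ordered, it is enough to cut each source–sink path at the boundary of the *first* ball that it meets. If this is the $j$th ball, then the edge to be cut is closer to the $j$th source than to any earlier source. So the $j$th source need only cut edges of this kind. We choose the order so that these edges have total weight at most $F/j$. The average cost for the $j$th source then falls to $2F/j$, and these costs add up to at most $2H_kF$.

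## 4. Two lemmas.

In this section the lengths $d_e\ge0$ are arbitrary. For $A\subseteq E$ put $wt(A)=\sum_{e\in A}c_ed_e$, and let $B=wt(E)$. The distance $\operatorname{dist}(z,e)$ from a vertex $z$ to an edge $e$ is the distance from $z$ to the nearer endpoint of $e$.

**4.1. Ordering the sources.** Given a numbering $z_1,\dots,z_q$ of the distinct sources, define

$$E_j=\{e\in E:\ \operatorname{dist}(z_j,e)<\operatorname{dist}(z_h,e)\ \text{ for all } h<j\}.$$

Thus $E_j$ is the Voronoi cell of $z_j$ among the first $j$ sources. In particular $E_1=E$, and the sets $E_j$ may overlap.

LEMMA 4.1. *The sources can be numbered so that $wt(E_j)\le B/j$ for every $j$.*

*Proof.* Assign the numbers in the order $q,q-1,\dots,1$. When $j$ sources remain, let each of them claim the edges that are strictly closer to it than to each of the other $j-1$. No edge is claimed twice, so some source claims weight at most $B/j$. Call it $z_j$. However the others are numbered later, the edges it claimed are exactly $E_j$. □

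**4.2. Cutting at a common radius.** Fix this numbering. For $r\ge0$, let $R_j(r)=\{v:\operatorname{dist}(z_j,v)\le r\}$ be the ball of radius $r$ around $z_j$, and define

$$C_r=\bigcup_{j=1}^{q}\Big(E_j\cap\nabla\big(R_j(r)\big)\Big).\tag{2}$$

LEMMA 4.2.

(a) *If $\operatorname{dist}(s_i,t_i)>2r$, then $C_r$ meets every path from $s_i$ to $t_i$.*

(b) $\displaystyle\int_0^\infty c(C_r)\,dr\le H_qB.$

*Proof.* (a) Let $P$ be such a path. The ball around $s_i$ meets $P$, so there is a least $j$ for which $R_j(r)$ meets $P$. This ball cannot contain both ends of $P$, since they are more than $2r$ apart. Hence some edge $e$ of $P$ lies in $\nabla(R_j(r))$. The earlier balls miss $P$, so $\operatorname{dist}(z_j,e)\le r<\operatorname{dist}(z_h,e)$ for all $h<j$. Thus $e\in E_j$, and so $e\in C_r$.

(b) An edge $e=uv$ lies in $\nabla(R_j(r))$ only when $r$ is between $\operatorname{dist}(z_j,u)$ and $\operatorname{dist}(z_j,v)$. These two numbers differ by at most $d_e$. Therefore

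$$\int_0^\infty c(C_r)\,dr\ \le\ \sum_{j=1}^q\sum_{e\in E_j}c_ed_e\ \le\ \sum_{j=1}^q\frac Bj\ =\ H_qB.\qquad\square$$

There are at most $qn$ numbers $\operatorname{dist}(z_j,v)$, and 0 is one of them. Rounding $r$ down to the nearest of these numbers changes no ball, so there are at most $qn$ different sets $C_r$. For rational $c$ and $d$, they can all be listed in polynomial time: compute shortest paths from the sources, number the sources as in Lemma 4.1, and evaluate (2).

## 5. The approximate max-flow min-multicut theorem.

THEOREM 5.1. *In every undirected graph with nonnegative capacities and $k\ge1$ source–sink pairs, having $q$ distinct sources,*

$$F\le M\le 2H_qF\le 2H_kF.$$

*If the capacities are rational, a multicut of capacity at most $2H_qF$ can be found in deterministic polynomial time.*

Summing the inequalities $\frac1j\le\frac2{j+1}<2\ln\frac{j+1}{j}$ gives $2H_k<4\ln(k+1)$. The theorem therefore implies Theorem 5.1 and Corollary 5.2 of [GVY], including the explicit constant in their proof.

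**5.1. Proof of Theorem 5.1.** We saw in §2 that $F\le M$. Take lengths satisfying (1), so that $B=F$. By Lemma 4.2(a), $C_r$ is a multicut whenever $0\le r<\frac12$. Let $C$ be the cheapest of these multicuts. By Lemma 4.2(b),

$$c(C)\le2\int_0^{1/2}c(C_r)\,dr\le2H_qF.$$

To find $C$, solve the dual program of §2 and list the sets $C_r$ as in §4.2. □

**5.2. A tight example.** The matching lower bound is proved in [GVY] with expanders. For completeness we include the folklore alternative based on graphs of large girth.

THEOREM 5.2. *For infinitely many $k$, there is an instance with $k$ commodities and $M>\frac18(\log_5k)\,F$.*

*Proof.* Let $L\ge2$ be an integer and let $n=5^{2L}$. Take an edge-maximal simple graph on $n$ vertices with all degrees at most 5 and no cycle of fewer than $2L$ edges. By maximality, any two vertices of degree less than 5 are within $2L-2$ steps of each other. There are thus fewer than $5^{2L-1}=n/5$ such vertices, and the graph has $m\ge2n$ edges.

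Give every edge capacity 1. Create a commodity for each pair of vertices not joined by a path of fewer than $L$ edges. Then $F\le m/L$.

The vertices within $L-1$ steps of any given vertex induce a tree, since an extra edge would close a cycle of at most $2L-1$ edges. After a multicut is deleted, each component lies inside such a tree, so fewer than $n$ edges remain. Hence $M>m-n\ge m/2\ge LF/2$. The bound follows because $k<n^2=5^{4L}$. Finally, Theorem 5.1 gives $2H_k>L/2$, so $k$ tends to infinity with $L$. □

## 6. Flows with specified demands.

Now give commodity $i$ a demand $D_i>0$. The *throughput* $f$ is the largest number such that $fD_i$ units of every commodity $i$ can be routed together within the capacities. For $S\subseteq V$, let $D(S)$ be the total demand of the pairs that have exactly one vertex in $S$. When $D(S)>0$, the *ratio* of $S$ is $c(\nabla(S))/D(S)$. Let $\alpha$ be the least ratio.

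THEOREM 6.1. *In every undirected graph with nonnegative capacities and positive demands, having $q\ge1$ distinct sources,*

$$f\le\alpha\le2H_qf.$$

*For rational capacities and demands, a set of ratio at most $2H_qf$ can be found in deterministic polynomial time.*

This gives the $O(\log k)$ bound of [LLR] and [AR]. The source and sink of a commodity may be interchanged, so all sources can be placed in any vertex set that meets every pair. The theorem therefore also gives Günlük's refinement [Gu], in which $k$ is replaced by the size of such a set.

**6.1. Proof of Theorem 6.1.** At least $fD(S)$ units of flow cross $\nabla(S)$, so $f\le\alpha$. For the other inequality, LP duality supplies lengths $d_e\ge0$ with

$$\sum_{e\in E}c_ed_e=f,\qquad\sum_{i=1}^kD_i\operatorname{dist}(s_i,t_i)\ge1.$$

They are computed as in §2, with the single constraint $\sum_iD_i(p^i_{t_i}-p^i_{s_i})\ge1$ in place of the $k$ constraints $p^i_{t_i}-p^i_{s_i}\ge1$.

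Form the sets $C_r$ for these lengths. Let $\alpha'$ be the least ratio of a component $S$, with $D(S)>0$, of any of the graphs $G-C_r$. Such a component exists, because some pair is at positive distance and is separated by $C_0$. For rational data, a best component can be found in polynomial time by §4.2.

Fix $r$ and add up the inequalities $c(\nabla(S))\ge\alpha'D(S)$ over all components $S$ of $G-C_r$. On the left, only edges of $C_r$ occur, each at most twice. On the right, each separated pair occurs twice. By Lemma 4.2(a),

$$c(C_r)\ \ge\ \alpha'\sum_{i:\ \operatorname{dist}(s_i,t_i)>2r}D_i.$$

Integrating over $r\ge0$ and applying Lemma 4.2(b), we obtain

$$H_qf\ \ge\ \alpha'\sum_{i=1}^kD_i\,\frac{\operatorname{dist}(s_i,t_i)}2\ \ge\ \frac{\alpha'}2\ \ge\ \frac\alpha2.\qquad\square$$

## 7. Product demands.

In the product problem, the vertices carry weights $w(v)\ge0$, and each unordered pair of distinct vertices $u,v$ of positive weight has demand $w(u)w(v)$. Thus $D(S)=w(S)\,w(V\setminus S)$. Unit weights give the uniform problem of [LR].

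COROLLARY 7.1. *For product demands in an undirected graph with nonnegative capacities and $\ell\ge2$ vertices of positive weight, $f\le\alpha\le2H_{\ell-1}f$. For rational data, a set of ratio at most $2H_{\ell-1}f$ can be found in deterministic polynomial time.*

*Proof.* List the $\ell$ vertices in any order, and take the earlier vertex of each pair as its source. Then $q=\ell-1$, and Theorem 6.1 applies. □

This recovers Theorem 7.1 of [GVY], so all three flow–cut inequalities of that paper follow from the one family of cuts (2).
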